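\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Maximin testing of symmetry of innovations with unknown law
in autoregression with vanishing observation errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary $AR(p)$ sequence is observed with i.i.d.\ additive errors of an
unknown, possibly asymmetric, law. We test symmetry of the innovations against
the mixtures $(1-\rho n^{-1/2})P+\rho n^{-1/2}Q$. Here $P$ is symmetric, and $P$
and $Q$ have zero means and finite variances. We assume that the autoregression
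coefficients are not all zero and that the characteristic function of $P$
vanishes on no interval. No density is required.

We find the exact asymptotic maximin power over all errors that tend to zero in
probability, that is, over rare gross errors combined with small inaccuracies.
It exceeds the level for every asymmetric $Q$. It is attained by one test, which
depends on $Q$ but not on $P$, $\rho$, the coefficients or the law of the errors.
This test keeps its asymptotic level under i.i.d.\ errors of any size.

When the odd part of $Q$ has a square integrable density with respect to $P$,
we compute the power explicitly for normal $P$ and for a class of bounded laws.
For normal $P$ the errors cause a loss, given by a Hermite series. For uniform,
triangular or finitely supported $P$ they cause no loss.

\section{Introduction and statement of the problem}

Let $\{u_t\}$ be the stationary solution of the equation
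\begin{equation}\label{ar}
u_t=\beta_1u_{t-1}+\dots+\beta_pu_{t-p}+\e_t,\qquad t\in\Z .
\end{equation}
The innovations $\e_t$ are i.i.d.\ with an unknown law $G$ of zero mean and
finite positive variance. The order $p$ is given, the vector
$\bm\beta=(\beta_1,\dots,\beta_p)^T$ is unknown, and the characteristic roots
have modulus less than one. We observe
\begin{equation}\label{obs}
y_t=u_t+\eta_t,\qquad t=1,\dots,n .
\end{equation}
The errors $\eta_t$ are i.i.d., independent of $\{u_t\}$, and have an unknown
law $\Pi_n$. They need not have any moments. The hypothesis is
$$
\mathbb S:\quad G\text{ is symmetric about zero},
$$
and the local alternatives are
\begin{equation}\label{alt}
\mathbb A_n(\rho):\quad G=(1-\rho_n)P+\rho_nQ,\qquad
\rho_n=\min\{1,\rho n^{-1/2}\},
\end{equation}
with $P$ symmetric and $\rho>0$.

Boldin and Shabakaeva \cite{BS} posed this problem for gross errors,
\begin{equation}\label{gross}
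\Pi_n=(1-\gamma_n)\delta_0+\gamma_n\Pi,\qquad \gamma_n=\min\{1,\gamma n^{-1/2}\},
\end{equation}
a local form of the scheme of Martin and Yohai \cite{MY}. Expansions of the
residual empirical distribution function for this scheme were obtained in
\cite{BP,B19}. In \cite{BS} they lead, for smooth $P$ and $Q$, to the following
result on a statistic of Pearson's type:

\emph{its limit law is a noncentral chi-square law with noncentrality of the form
$|\rho\,\bm d(Q)+\gamma\,\bm d'(\Pi)|^2$, and $\bm d'(\Pi)=0$ if $\Pi$ is
symmetric.}

So symmetric outliers are harmless for that test, while asymmetric outliers are
mistaken for asymmetric innovations. If $\bm d'(\Pi)\ne0$, its asymptotic level
tends to one as $\gamma$ grows. We ask how much of this confusion is
unavoidable. \emph{What power can a test of $\mathbb S$ guarantee if the errors
may be asymmetric too, and can this power be reached without knowing $P$?}

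We call the errors \emph{negligible} if $\Pi_n\to\delta_0$ weakly. This covers
\eqref{gross} for all $\gamma$ and $\Pi$. It also allows small errors in all
observations, as in Hampel's notion of qualitative robustness \cite{H}. A
sequence of models $(\bm\beta_n,G_n,\Pi_n)$ is \emph{regular} if the
characteristic roots stay away from the unit circle and the variances of $G_n$
are bounded. Fix $0<\alpha<1$. Let $\mathcal T_\alpha$ be the class of sequences
of randomized tests $T_n$ such that $\limsup\E T_n\le\alpha$ along every regular
sequence with symmetric $G_n$ and negligible errors. Write $\Phi$ for the
standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

We use the following conditions.

\textbf{Condition (i).} $P$ and $Q$ have zero means and finite variances, and $P$
is symmetric and nondegenerate.

\textbf{Condition (ii).} $\bm\beta\ne0$.

\textbf{Condition (iii).} The characteristic function $\varphi$ of $P$ does not
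vanish identically on any interval.

Condition (iii) holds, for example, if $P$ has an exponential moment, is
infinitely divisible, or is a scale mixture of normal laws. Discrete and
singular laws are allowed. Our main result is that under Conditions (i)--(iii)
\begin{equation}\label{main}
\max_{\{T_n\}\in\mathcal T_\alpha}\ \inf_{\Pi_n\to\delta_0}\
\liminf_{n\to\infty}\ \E_{\mathbb A_n(\rho),\Pi_n}T_n
=\Phi\big(\rho\sqrt I-z_\alpha\big),
\end{equation}
where $I=I(\bm\beta,P,Q)\in[0,\infty]$ is defined in \eqref{info}. The upper
bound is proved in Section 2. In Section 3 we construct, for a given $Q$, one
test that attains it for all $\bm\beta$, $P$ and $\rho$. In Section 4 we show
that $I>0$ for every asymmetric $Q$ and compute $I$ in two cases. We are not
aware of a published optimality bound for this problem.

Our statistics are averages of sines of linear combinations of the observations.
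Such averages were used by Feuerverger and Mureika \cite{FM} to test symmetry of
an i.i.d.\ sample. Chen, Chou and Kuan \cite{CCK} applied them to the differences
$y_t-y_{t-k}$ to test time reversibility. That methods based on the empirical
characteristic function can be efficient in parametric models was shown in
\cite{FMcD}. We also borrow Gordin's martingale projections \cite{G}, the passage
to Cauchy's equation familiar from Kotlarski's lemma \cite{K}, and sample
splitting as in \cite{Bi}. The main new step is to prove, for a general $P$,
that no test improves on those combinations whose coefficients come in opposite
pairs. The proof does not use local asymptotic normality of the model
\eqref{obs}.

\section{The upper bound for the power}

Put $a_0=1$ and $a_j=-\beta_j$, and write $u_t=\sum_{j\ge0}\psi_j\e_{t-j}$, with
$\psi_j=0$ for $j<0$. Then $|\psi_j|\le Cq^j$ for some $q<1$, uniformly along a
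regular sequence. Fourier transforms of measures are marked by a hat.

A \emph{filter} is a finitely supported real sequence $w=(w_t)$. We have
$\langle w,u\rangle:=\sum w_tu_t=\langle s,\e\rangle$, where $s=s(w)\in\ell^1$ is
related to $w$ by
$$
s_t=\sum_{j\ge0}\psi_jw_{t+j},\qquad w_t=\sum_{j=0}^pa_js_{t+j}.
$$
The letters $s$ and $w$ are always linked in this way. For $J\subset\Z$ put
$\varphi_J(s)=\prod_{t\in J}\varphi(s_t)$. The time shift is denoted by $\tau$.

Call a filter \emph{balanced} if its nonzero entries can be split into pairs of
opposite numbers. Then $\langle w,\eta\rangle$ is a sum of independent terms
$x(\eta_t-\eta_{t'})$, so it is symmetric for every $\Pi_n$. Hence
\begin{equation}\label{null}
\E\sin\langle w,y\rangle=0\quad\text{under }\mathbb S .
\end{equation}
Since $\sum_t|\hat Q(s_t)-\varphi(s_t)|<\infty$, Taylor's formula in $\rho_n$
gives, under $\mathbb A_n(\rho)$,
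\begin{equation}\label{drift}
\E\sin\langle w,y\rangle=\rho_n\,\mu(w)\prod_t\hat\Pi_n(w_t)+O(\rho_n^2),\qquad
\mu(w):=\sum_t\operatorname{Im}\hat Q(s_t)\,\varphi_{\Z\setminus\{t\}}(s).
\end{equation}
For innovations with law $P$ put
$\Gamma(w,w')=\sum_t\Cov(\sin\langle w,u\rangle,\tau^t\sin\langle w',u\rangle)$.
Define
\begin{equation}\label{info}
I=\sup\Big\{2\sum_ic_i\mu(w^i)-\sum_{i,k}c_ic_k\Gamma(w^i,w^k)\Big\},
\end{equation}
the supremum being over finite families of balanced filters $w^i$ and real $c_i$.

We first describe the extremal element in \eqref{info}. Until the end of Lemma
\ref{str} the $\e_t$ have law $P$, with variance $\sigma^2$. Let
$$
\mathcal P_t=\E(\,\cdot\mid\e_r,\ r\ge t)-\E(\,\cdot\mid\e_r,\ r>t),
$$
and let $H\subset L^2$ be the range of $\mathcal P_0$. If
$\sum_t\|\mathcal P_tF\|<\infty$, put $F^\natural=\sum_t\tau^{-t}\mathcal P_tF\in H$.
The projections $\mathcal P_t$ are mutually orthogonal and
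$\sum_t\mathcal P_tF=F-\E F$. Therefore
$$
\sum_t\Cov(F,\tau^tF')=\E F^\natural F'^\natural,\qquad
\E RF^\natural=\sum_t\E[\tau^tR\cdot F]\quad(R\in H).
$$
The operator $\mathcal P_t$ annihilates functions that do not depend on $\e_t$.
So $e_s:=e^{i\langle s,\e\rangle}$ satisfies $\|\mathcal P_te_s\|\le\sigma|s_t|$.

Let $B\subset H$ be the closed span of $(\sin\langle w,u\rangle)^\natural$ over
balanced $w$. Its elements are odd functions of $\e$. If $I<\infty$, the Riesz
theorem gives $R\in B$ with
\begin{equation}\label{riesz}
\E R^2=I,\qquad \E\big[R\,(\sin\langle w,u\rangle)^\natural\big]=\mu(w)
\quad\text{for all balanced }w.
\end{equation}
Let $Q^-$ be the reflection of $Q$, and let $D=(Q-Q^-)/2$ be the odd part of $Q$.
Then \eqref{riesz} says that
\begin{equation}\label{U}
U(s):=\sum_t\Big(\hat D(s_t)\varphi_{\Z\setminus\{t\}}(s)-\E[\tau^tR\cdot e_s]\Big),
\qquad s\in\ell^1,
\end{equation}
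vanishes when $w$ is balanced.

Any $R\in H$ has a Hoeffding decomposition $R=\sum R_J$ over finite sets $J$ with
$\min J=0$. Here $R_J$ is a function of $\e_J=(\e_j)_{j\in J}$ with zero mean in
each argument. Put $R_{J+t}=\tau^tR_J$ and
$\hat R_J(s)=\E R_J\exp(i\sum_{j\in J}s_j\e_j)$. For an odd $C^1$ function $L$ put
$$
\Lambda(s)=i\sum_tL(w_t),\qquad
\Lambda_J(s)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\Lambda(s\bm 1_{J'}).
$$
The term $L(w_t)$ depends only on $s_t,\dots,s_{t+p}$. Hence $\Lambda_J=0$ if
$\operatorname{diam}J>p$, and $\Lambda(s)=\sum_{J\ne\emptyset}\Lambda_J(s)$, the
series converging absolutely for $s\in\ell^1$.

\begin{lemma}\label{str}
Let Conditions (i)--(iii) hold. Let $D$ be the odd part of $Q$ or zero. Let
$R\in H$ be odd, and suppose that $U(s(w))=0$ for all balanced $w$. Then there is
an odd real function $L\in C^1(\R)$ such that $U=\varphi_\Z\Lambda$ for all
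filters, and
\begin{equation}\label{key}
\hat R_J(s)=\hat D_J(s)-\Lambda_J(s)\varphi_J(s)
\end{equation}
for every finite nonempty $J$. Here $\hat D_{\{t\}}(s)=\hat D(s_t)$ and
$\hat D_J=0$ for $|J|>1$. In particular, $R$ depends only on $\e_0,\dots,\e_p$.
\end{lemma}

\begin{proof}
Reducing $p$ if necessary, assume that $a_p\ne0$. By Condition (ii), $p\ge1$.

The $t$-th term of \eqref{U} is bounded by $C|s_t|$. So $U$ is continuous, and it
is odd and purely imaginary. In the series for $U(s+\tau^Ns')$, the terms with
$t$ far from both $0$ and $N$ have a uniformly small sum. Each of the other
terms factorizes as $N\to\infty$, because the shift is mixing. Thus
\begin{equation}\label{leib}
U(s+\tau^Ns')\to U(s)\varphi_\Z(s')+\varphi_\Z(s)U(s'),\qquad
\varphi_\Z(s+\tau^Ns')\to\varphi_\Z(s)\varphi_\Z(s').
\end{equation}

Let $U_1(x)$ and $\varphi^u(x)=\prod_j\varphi(\psi_jx)$ be the values of $U$ and
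$\varphi_\Z$ for the filter with the single entry $w_0=x$. Both are $C^1$. For
$U_1$, termwise differentiation is justified by the bound
$\|\mathcal P_{-j}(u_0e^{ixu_0})\|\le C(1+|x|)|\psi_j|$ and by the boundedness of
$\hat D'$ and $\varphi'$. On a bounded interval only finitely many factors of
$\varphi^u$ can vanish. By Condition (iii) the set $O=\{\varphi^u\ne0\}$ is
therefore open and dense. It contains $0$, and $\varphi\ne0$ on $O$. Define
$iL=U_1/\varphi^u$ on $O$.

Take a filter $w$ whose nonzero entries $x_1,\dots,x_m$ lie in $O$. Append the
entries $-x_1,\dots,-x_m$ at distant places $N_1<\dots<N_m$. The new filter is
balanced, so $U$ vanishes on it. Let $N_m,\dots,N_1$ tend to infinity in turn,
apply \eqref{leib}, and divide by $\prod_k\varphi^u(x_k)$. This gives
\begin{equation}\label{add}
U(s)=\varphi_\Z(s)\;i\sum_tL(w_t).
\end{equation}

Now let $s$ have only the two entries $s_0=x$ and $s_p=x'$. Then \eqref{add}
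reads
$$
L(x+a_px')=\frac{U(s)}{i\varphi(x)\varphi(x')}
-\sum_{j=1}^pL(a_jx)-\sum_{j=0}^{p-1}L(a_jx'),
$$
provided that $x$ and all arguments of $L$ lie in $O$. Here $U(s)$ is a sum of
two terms and is $C^1$ in $x$. Every real number can be written as $x+a_px'$ with
all $a_jx$ and $a_jx'$ in $O$, and near such an $x$ the right side is $C^1$.
Since $O$ is dense, $L$ extends to an odd $C^1$ function on $\R$. By continuity,
\eqref{add} holds for all filters.

If $s$ is supported by a finite set $J$, then \eqref{add} can be written as
$$
\sum_{\emptyset\ne J'\subset J}
\big(\hat D_{J'}-\hat R_{J'}-\Lambda_{J'}\varphi_{J'}\big)(s)\,
\varphi_{J\setminus J'}(s)=0 .
$$
Induction on $|J|$ gives \eqref{key}. For $\operatorname{diam}J>p$ it gives
$\hat R_J=0$, so $R_J=0$.
\end{proof}

The function $L$ provides the least favourable outliers.

\begin{theorem}\label{upper}
Let Conditions (i)--(iii) hold and let $\rho>0$. There are negligible sequences
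$\Pi_n^0$ and $\Pi_n^1$ with the following property. Suppose that
$\limsup\E T_n\le\alpha$ for the coefficients $\bm\beta$, the symmetric
innovation law $(1-\rho_n)P+\rho_n(Q+Q^-)/2$ and the errors $\Pi_n^0$. Then under
$\mathbb A_n(\rho)$ with the errors $\Pi_n^1$
$$
\limsup_{n\to\infty}\E T_n\le\Phi\big(\rho\sqrt I-z_\alpha\big).
$$
\end{theorem}

\begin{proof}
We may assume that $I<\infty$. Take $R$ from \eqref{riesz} and $L$ from Lemma
\ref{str}. We join the hypothesis to the alternative by a path of models and
bound the derivative of the power along it.

\emph{Step 1. The path.} Fix $\kappa>0$. Let $f$ be the density of
$\kappa(\zeta'+\zeta'')$, where $\zeta'$ has the characteristic function
$(1-|x|)_+$ and $\zeta''$ is an independent variable with density $e^{-|x|}/2$.
Then $\hat f$ vanishes outside $[-1/\kappa,1/\kappa]$, and $\ln f$ is Lipschitz
with constant $1/\kappa$.

Put $K=\kappa^{-1}\sum|\psi_j|\sum|a_j|$. Choose an odd $C^1$ function
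$\tilde L$ of compact support that equals $L$ on $[-K,K]$. Then
$i\tilde L=\hat\lambda$ for an odd real function $\lambda$ with
$\int(1+x^2)\lambda^2dx<\infty$. By the Cauchy--Schwarz inequality,
$\int(1+|x|^{1/4})|\lambda|\,dx<\infty$.

For $0\le v\le1$ let the innovations have the law
$$
G_v=(1-\rho_n)P+\rho_n\big(Q-(1-v)D\big).
$$
Let $\eta_t=\zeta_t+\xi_t$ with independent summands, where $\zeta_t$ has density
$f$ and $\xi_t$ is compound Poisson with L\'evy density
$\rho_n((1-v)\lambda_++v\lambda_-)$. The laws $G_0$ and $G_1$ are the two
innovation laws of the theorem. For a test $T$ put $\pi(v)=\E_vT(y)$. In Steps
2--4, $\kappa$ is fixed and all bounds are uniform in $v$ and $T$.

\emph{Step 2. The derivative.} The characteristic function of $(y_1,\dots,y_n)$
is $\chi(w)g_\Z(s)$. Here $\chi$ is that of $(\eta_1,\dots,\eta_n)$, and
$g_J(s)=\prod_{t\in J}\hat G_v(s_t)$. If $\chi(w)\neq0$, then
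$\max|w_t|\le1/\kappa$. In that case all arguments of $L$ in $\Lambda(s)$ and
$\Lambda_J(s)$ lie in $[-K,K]$, so $L$ and $\tilde L$ are interchangeable. By
\eqref{key},
\begin{align}
\frac{\partial}{\partial v}(\chi g_\Z)
&=\rho_n\chi\sum_J\big(\hat D_J-\Lambda_Jg_J\big)g_{\Z\setminus J}\notag\\
&=\rho_n\chi\sum_J\big(\hat R_J+\Lambda_J(\varphi_J-g_J)\big)g_{\Z\setminus J}.
\label{dchf}
\end{align}
From now on $J$ runs over nonempty sets of diameter at most $p$.

With $\tilde L$ in place of $L$, the function $\Lambda_J$ is the Fourier
transform of a signed measure $m_J$ on $\R^J$. This measure is a finite signed
sum of linear images of $\lambda\,dx$. Put $\nu_J=m_J*(P^J-G_v^J)$, where $P^J$
and $G_v^J$ are product measures. Then $\nu_J$ has total mass zero, and
$$
|\nu_J|\le\rho_nM_J,\qquad M_J:=(p+1)\,|m_J|*(P+Q+Q^-)^J .
$$
The finite measure $M_J$ has a moment of order $1/4$ and does not depend on $n$
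or $v$. Neither $\nu_J$ nor $M_J$ changes when $J$ is shifted.

Let $y^{J,x}$ be the sample obtained by replacing $\e_J$ with $x\in\R^J$. Thus
$y^{J,x}=y+b$, where $b_r=\sum_{j\in J}\psi_{r-j}(x_j-\e_j)$, $1\le r\le n$. We
claim that $\pi$ is absolutely continuous and that
\begin{equation}\label{dpi}
\pi'(v)=\rho_n\sum_J\int\E_vT(y^{J,x})\,(R_JP^J+\nu_J)(dx).
\end{equation}
Both measures in the integral have mass zero, so we may subtract $\E_vT(y)$ from
the integrand. The terms with $\min J>n$ then vanish. The vector $b$ is
independent of $\zeta$, and $\int|f'|\le1/\kappa$. Integrating over $\zeta$
first, we get
$$
|\E_vT(y+b)-\E_vT(y)|\le\E_v\min\Big\{1,\kappa^{-1}\sum_r|b_r|\Big\}.
$$
For $\min J=-t\le0$ this is at most $Cq^{t/4}(1+|x|^{1/4})$. So the terms with
$\min J\le0$ add up to $O(1)$. It also follows that the series in \eqref{dpi},
regarded as a series of signed measures on the sample space, converges in total
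variation uniformly in $v$. The Fourier transform of the right side of
\eqref{dpi} is \eqref{dchf}. Integration over $v$ and the uniqueness theorem for
Fourier transforms prove the claim.

\emph{Step 3. The terms with $\nu_J$ and $1\le\min J\le n$ add up to
$o(n^{1/2})$.} Fix one of the finitely many sets $J$ with $\min J=0$, and fix
$x$. Let $b^t$ be the vector $b$ for the set $J+t$. It suffices to show that
\begin{equation}\label{lln}
\sum_{t=1}^n\E_v\big[T(y+b^t)-T(y)\big]=o(n).
\end{equation}
Indeed, this sum is at most $n$ in modulus, so dominated convergence with respect
to $M_J$ then gives a total of $\rho_n\,o(n)$.

Take $A>0$. The terms of \eqref{lln} with $|x-\e_{J+t}|>A$ contribute at most
$n\Prob_v(|x-\e_J|>A)$, and this probability is uniformly small for large $A$.
For the other terms, condition on all variables except $\zeta$. Their sum
becomes $\E_\zeta[T(y)\sum_t(\ell_t-1)]$, where
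$$
\ell_t=\prod_{r=1}^n\frac{f(\zeta_r-b^t_r)}{f(\zeta_r)} .
$$
The factors are independent, have mean one, and differ from one by at most
$C_A|b_r^t|$. Also $\sum_r|b_r^t|\le C_A$ and $\sum_t|b_r^t|\le C_A$. Hence
$|\Cov(\ell_t,\ell_{t'})|\le C_A'\sum_r|b_r^t||b_r^{t'}|$, and the variance of
$\sum_t\ell_t$ is at most $C_A''n$. So these terms contribute $O(n^{1/2})$.
Letting $n\to\infty$ and then $A\to\infty$ proves \eqref{lln}.

\emph{Step 4. The terms with $R_J$.} Let $\e_t^0$ have law $P$, and let $\iota_t$
be independent indicators with mean $1-\rho_n$. Realize $\e_t$ as $\e_t^0$ if
$\iota_t=1$, and as an independent draw from $Q-(1-v)D$ otherwise. Then
$$
\int\E_vT(y^{J,x})R_J(x)P^J(dx)
=\E_v\Big[T(y)R_J(\e^0_J)\prod_{j\in J}\frac{\iota_j}{1-\rho_n}\Big].
$$
The variables $R_J(\e_J^0)\big(\prod_{j\in J}\frac{\iota_j}{1-\rho_n}-1\big)$ are
orthogonal for different $J$ and have second moments $O(\rho_n)$. So replacing
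the products by one changes the sum over $1\le\min J\le n$ by $o(n^{1/2})$.
Together with Steps 2 and 3 this gives
$$
\pi'(v)=\rho\,\E_v[T(y)Y_n]+o(1),\qquad
Y_n=n^{-1/2}\sum_{t=1}^nR(\e_t^0,\dots,\e_{t+p}^0).
$$
The law of $Y_n$ does not depend on $v$, and $\E Y_n^2=I$. By the central limit
theorem for $p$-dependent variables, $Y_n$ converges in law to $N(0,I)$. So it
can be coupled with $Y\sim N(0,I)$ in such a way that $\E|Y_n-Y|\to0$. Among
variables $0\le T\le1$ with a given mean, $\E TY$ is largest when $T$ is the
indicator of an upper tail of $Y$. Therefore
\begin{equation}\label{ode}
\pi'(v)\le\rho\sqrt I\;\Phi'\big(\Phi^{-1}(\pi(v))\big)+o(1).
\end{equation}

\emph{Step 5. Integration.} Take $\kappa=1/k$ and
$\alpha\le\alpha'\le(1+\alpha)/2$. The function
$$
\bar\pi(v)=\Phi\big(\Phi^{-1}(\alpha')+1/k+v(\rho\sqrt I+1/k)\big)
$$
satisfies $\bar\pi'=(\rho\sqrt I+1/k)\,\Phi'(\Phi^{-1}(\bar\pi))$, and the last
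factor is bounded below uniformly in $v$ and $\alpha'$. By \eqref{ode} there is
$n_k$ such that for $n\ge n_k$ the function $\pi$ cannot reach $\bar\pi$ from
below. So for $n\ge n_k$, all $T$ and all such $\alpha'$,
$$
\pi(0)\le\alpha'\quad\Longrightarrow\quad
\pi(1)\le\Phi\big(\Phi^{-1}(\alpha')+\rho\sqrt I+2/k\big).
$$
We may assume that $n_k$ increases and that $\rho_n\int|\lambda|\le1/k$ for
$n\ge n_k$. For $n_k\le n<n_{k+1}$ let $\Pi_n^0$ and $\Pi_n^1$ be the laws of
$\eta_t$ at $v=0$ and $v=1$, with $\kappa=1/k$. Both sequences are negligible.
It remains to let $n\to\infty$ and then $\alpha'\downarrow\alpha$.
\end{proof}

\begin{remark}
The least favourable errors have two parts. One is a small symmetric error in
every observation. The other consists of rare outliers, whose laws under the
hypothesis and under the alternative are mirror images. The proof needs the
first part, and we do not claim the upper bound for the narrower class
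\eqref{gross} alone. The results of Section 3 do apply to \eqref{gross}.
\end{remark}

\section{A test that attains the bound}

Fix $Q$. Enumerate as $w^1,w^2,\dots$ the balanced filters with rational entries
and support in $\{0,1,\dots\}$. For a fixed $j$ put
$$
X_t=\Big(\sin\sum_rw_r^i\,y_{t+r}\Big)_{i=1,\dots,j}.
$$
The first $\lfloor n^{1/2}\rfloor$ observations form a \emph{pilot sample}.
Divide the later times $t$ at which $X_t$ is observed into consecutive blocks of
length $l=\lfloor n^{1/3}\rfloor$, and discard the remainder. Let $S_k$ be the
sum of $X_t$ over the $k$-th block, and put
$$
Z_n=n^{-1/2}\sum_kS_k,\qquad \Gamma_n^*=n^{-1}\sum_kS_kS_k^T .
$$
For $c\in\R^j$ let $T_n(j,c)$ be the test with the critical region
\begin{equation}\label{test}
c^TZ_n+j^{-1/2}N>z_\alpha\big(c^T\Gamma_n^*c+1/j\big)^{1/2}.
\end{equation}
Here $N$ is an auxiliary independent $N(0,1)$ variable, which keeps the limiting
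variance positive.

The vector $X_t$ is bounded and Lipschitz in the $u$'s. Truncating the series
for $u_t$ shows that along a regular sequence, whatever the errors,
\begin{equation}\label{cov}
|\Cov(X_0,X_t)|\le Cq^{|t|}.
\end{equation}

\begin{lemma}\label{clt}
Along a regular sequence, or a subsequence, let $n^{1/2}\E X_0\to m$,
$\sum_t\Cov(X_0,X_t)\to\Sigma$ and $c_n\to c$. Then
$Z_n\xrightarrow{d}N(m,\Sigma)$, $\Gamma_n^*\xrightarrow{P}\Sigma$, and
$$
\E T_n(j,c_n)\to\Phi\Big(\frac{c^Tm}{(c^T\Sigma c+1/j)^{1/2}}-z_\alpha\Big).
$$
Moreover, $\sup_A|\Cov(\bm 1_A,T_n(j,c_n))|\to0$, where $A$ runs over the events
determined by the pilot sample.
\end{lemma}

\begin{proof}
Let $w^1,\dots,w^j$ be supported by $[0,d]$, and let $M=\lfloor\ln^2n\rfloor$.
Replace $u_t$ by $\sum_{r\le M}\psi_r\e_{t-r}$. This changes $X_t$ by $O(q^M)$ in
$L^2$. Then delete the first $M+d$ terms of every block. The new sums $S_k'$ are
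i.i.d.\ and independent of the pilot sample. By \eqref{cov} and
$\E X_0=O(n^{-1/2})$, both $n^{-1/2}\sum(S_k-S_k')$ and
$n^{-1}\sum|S_k-S_k'|^2$ tend to zero in probability.

Further, $|S_k'|\le Cl=o(n^{1/2})$, $\E S_k'=ln^{-1/2}(m+o(1))$, and $S_k'$ has
the covariance matrix $l(\Sigma+o(1))$. Lindeberg's theorem gives the limit of
$Z_n$. The matrix $n^{-1}\sum S_k'S_k'^T$ has mean $\Sigma+o(1)$, and its entries
have variances $O(l^2/n)$. This gives the limit of $\Gamma_n^*$. The difference
of the two sides of \eqref{test} thus has a nondegenerate normal limit. This
gives the limit of $\E T_n(j,c_n)$, and shows that the tests based on $S_k$ and
on $S_k'$ agree with probability tending to one. The last assertion follows.
\end{proof}

For $j\ge2$ let $\mathcal K_j$ be the set of pairs $\theta=(\bm\beta,P)$ such that
$P$ is symmetric, the roots have modulus at most $1-1/j$, and
$$
|\bm\beta|\ge1/j,\qquad \int x^2dP\le j,\qquad \int\min\{1,x^2\}\,dP\ge1/j .
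$$
With weak convergence for $P$ these sets are compact. They increase and exhaust
the pairs allowed by Conditions (i) and (ii). The vector
$\mu=(\mu(w^i))_{i\le j}$ and the matrix $\Gamma=(\Gamma(w^i,w^k))_{i,k\le j}$
are continuous on $\mathcal K_j$, since their series converge uniformly. For the
same reason they are continuous in the entries of the filters. Put
$$
c_j(\theta)=(\Gamma+j^{-1}\mathrm{Id})^{-1}\mu,\qquad
W_j(\theta,\rho)=\Phi\Big(\frac{\rho\,c_j^T\mu}{(c_j^T\Gamma c_j+1/j)^{1/2}}
-z_\alpha\Big).
$$
The numbers $I_j=c_j^T\mu=\max_c\{2c^T\mu-c^T\Gamma c-|c|^2/j\}$ increase to $I$.
We have $c_j^T\Gamma c_j\le I_j$, and $I_j^2\le I\,c_j^T\Gamma c_j$ if
$I<\infty$. Hence
\begin{equation}\label{Wj}
W_j(\theta,\rho)\to\Phi\big(\rho\sqrt I-z_\alpha\big),\qquad j\to\infty .
\end{equation}

The errors may vanish arbitrarily slowly. So the number of filters, as well as
$\theta$, will be chosen from the pilot sample.

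\begin{theorem}\label{lower}
Let $Q$ have zero mean and finite variance. There is a sequence of tests $T_n^*$,
depending only on $Q$, $p$ and $\alpha$, with the following properties.

$1^\circ$. Along every regular sequence with symmetric $G_n$ and arbitrary
$\Pi_n$, negligible or not, $\E T_n^*\to\alpha$.

$2^\circ$. Let Conditions (i) and (ii) hold and let the errors be negligible.
Then under $\mathbb A_n(\rho)$, for every $\rho>0$,
$$
\E T_n^*\to\Phi\big(\rho\sqrt I-z_\alpha\big).
$$
\end{theorem}

\begin{proof}
Let $\Psi_n(w)=\E e^{i\langle w,y\rangle}$, and let $\Psi_\theta$ be the same
function for the error-free autoregression with parameter $\theta$. For
$w\in\R^k$ let $\Psi_n^*(w)$ be the average of $\exp(i\sum_rw_ry_{t+r})$ over the
windows of length $k$ in the pilot sample, or zero if there are none. Put
$$
d(\Psi,\Psi')=\sum_{k\ge1}2^{-k}\int_{\R^k}|\Psi-\Psi'|\,dN(0,\mathrm{Id}_k).
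$$
The map $\theta\mapsto\Psi_\theta$ is continuous on $\mathcal K_j$. The bound
\eqref{cov} holds for the exponentials as well. By dominated convergence,
$d(\Psi_n^*,\Psi_n)\xrightarrow{P}0$ along every regular sequence.

\emph{Step 1.} For every $j$ there are $r_j>0$ and $n_j'$ with the following
property. Let $n\ge n_j'$, $\theta,\theta'\in\mathcal K_j$ and $\rho\le j$. Then
under $\mathbb A_n(\rho)$ with parameter $\theta$ and any errors,
\begin{equation}\label{near}
d(\Psi_n,\Psi_{\theta'})\le3r_j\quad\Longrightarrow\quad
\big|\E T_n(j,c_j(\theta'))-W_j(\theta,\rho)\big|\le1/j .
\end{equation}
Suppose not. Take counterexamples with $n\to\infty$ and distances tending to
zero. By compactness we may assume that their parameters converge to some
$\theta$, $\theta'$ and $\rho$. Let $u$ and $u'$ be the error-free processes with
parameters $\theta$ and $\theta'$. The finite-dimensional laws of the hidden
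process converge to those of $u$, and the laws of $y$ converge to those of $u'$.
So $\{\Pi_n\}$ is tight. For any of its limit points, $u+\eta$ has the law of
$u'$. Then $\eta_t$ has mean zero and a finite variance $\sigma_\eta^2$.

Put $a(z)=\sum a_jz^j$, and let $\tilde a$ and $\tilde\sigma^2$ correspond to
$\theta'$. Equality of the spectral densities gives an identity of rational
functions,
$$
\frac{\sigma^2}{a(z)a(1/z)}+\sigma_\eta^2
=\frac{\tilde\sigma^2}{\tilde a(z)\tilde a(1/z)} .
$$
Both polynomials are nonconstant, so $z\to\infty$ gives $\sigma_\eta=0$. Hence
the errors are negligible, and $u$ has the law of $u'$. This implies
$\theta=\theta'$. By \eqref{drift} and \eqref{cov}, Lemma \ref{clt} applies with
$m=\rho\mu$ and $\Sigma=\Gamma$. So the rejection probabilities tend to
$W_j(\theta,\rho)$. Since $W_j$ is continuous, this is a contradiction.

\emph{Step 2.} Choose a finite set $\mathcal N_j\subset\mathcal K_j$ such that
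every $\Psi_\theta$, $\theta\in\mathcal K_j$, is within $r_j$ of some
$\Psi_{\theta'}$, $\theta'\in\mathcal N_j$. Let $\mathcal M_j$ consist of two
kinds of models, both with arbitrary errors. The first are the models with
symmetric $G$ of variance at most $j$ and roots of modulus at most $1-1/j$. The
second are the alternatives \eqref{alt} with $\theta\in\mathcal K_j$ and
$\rho\le j$.

By \eqref{null}, \eqref{drift} and \eqref{cov}, every sequence of models from
$\mathcal M_j$ has a subsequence to which Lemma \ref{clt} applies, with $m=0$ in
the symmetric case. So there are increasing $n_j\ge\max_{i\le j}n_i'$ such that
for $n\ge n_j$ and every model in $\mathcal M_j$:
\begin{itemize}
\item[(a)] $\Prob\big(d(\Psi_n^*,\Psi_n)>\min_{i\le j}r_i\big)\le1/j$;
\item[(b)] $\sum_{i\le j}\sum_{\theta'\in\mathcal N_i}
\sup_A|\Cov(\bm 1_A,T_n(i,c_i(\theta')))|\le1/j$;
\item[(c)] if $G$ is symmetric, then $|\E T_n(i,c_i(\theta'))-\alpha|\le1/j$ for
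all $i\le j$ and $\theta'\in\mathcal N_i$.
\end{itemize}
For $n_j\le n<n_{j+1}$ define $T_n^*$ as follows. Find the largest $i\le j$ for
which some $\theta'\in\mathcal N_i$ satisfies $d(\Psi_n^*,\Psi_{\theta'})\le2r_i$.
Take the first such $\theta'$ and apply $T_n(i,c_i(\theta'))$. If there is no
such $i$, reject with probability $\alpha$.

\emph{Step 3.} By (b), $\E T_n^*$ differs by at most $1/j$ from the average of
the rejection probabilities of the candidate tests, weighted by the
probabilities of selecting them. Together with (c) this proves $1^\circ$.

In the setting of $2^\circ$ we have $d(\Psi_n^*,\Psi_\theta)\xrightarrow{P}0$,
and $\theta\in\mathcal K_i$ for all large $i$. So the selected index $i$ tends to
infinity in probability. Outside the event in (a), the selected $\theta'$
satisfies $d(\Psi_n,\Psi_{\theta'})\le3r_i$. Now \eqref{near} and \eqref{Wj}
prove $2^\circ$.
\end{proof}

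Theorems \ref{upper} and \ref{lower} together prove \eqref{main}.

\begin{remark}
In the scheme \eqref{gross} the asymptotic level and power of $T_n^*$ do not
depend on $\gamma$ or $\Pi$. For the test of \cite{BS} this was established for
symmetric $\Pi$. The constants $r_j$ and $n_j$ come from compactness, and we give
no numerical values for them.
\end{remark}

\begin{remark}
If no $Q$ is singled out, one can fix $j$ balanced filters and use the statistic
$Z_n^T(\Gamma_n^*)^{-1}Z_n$. Let Condition (i) hold, let their matrix $\Gamma$ be
nonsingular, and let the errors be negligible. By Lemma \ref{clt} the limit law
is chi-square with $j$ degrees of freedom and noncentrality
$\rho^2\mu^T\Gamma^{-1}\mu$. The errors do not enter it, and $\bm\beta$ need not
be estimated.
\end{remark}

\section{The information left by the errors}

Suppose that the odd part of $Q$ has the form $D=hP$ with $h\in L^2(P)$. If the
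innovations themselves were observed, the Neyman--Pearson test of the two
innovation laws in Theorem \ref{upper} would have the asymptotic power
$\Phi(\rho\sqrt{I_0}-z_\alpha)$, where $I_0=\int h^2dP$. So $I_0-I$ is the
information lost. Below $\mathrm{He}_k$ are the monic Hermite polynomials
orthogonal with respect to $N(0,1)$, and $a_j=0$ outside $0\le j\le p$.

\begin{theorem}\label{values}
Let Conditions (i)--(iii) hold.

$1^\circ$. If $Q$ is asymmetric, then $I>0$.

$2^\circ$. Let $D=hP$ with $h\in L^2(P)$. Let $P$ be concentrated on $[-c,c]$,
and let $x^{-4}P([c-x,c])\to\infty$ as $x\downarrow0$. If $P$ has an absolutely
continuous density $f$ on $\R$ with $\int f'^2/f<\infty$, then
$$
I=I_0-\Big(\int hf'\,dx\Big)^2\Big/\int\frac{f'^2}{f}\,dx .
$$
Otherwise $I=I_0$.

$3^\circ$. Let $D=hP$ with $h\in L^2(P)$, and let $P=N(0,\sigma^2)$. Write
$h(x)=\sum_kh_k\mathrm{He}_k(x/\sigma)/\sqrt{k!}$. Then
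$$
I=\sum_{k=3,5,\dots}h_k^2
\left(1-\frac{\big(\sum_ja_j^k\big)^2}{\sum_t\big(\sum_ja_ja_{j+t}\big)^k}\right).
$$
\end{theorem}

\begin{proof}
Again assume that $a_p\ne0$. We have
\begin{equation}\label{cauchy}
\Lambda_{\{0\}}(x)=i\sum_jL(a_jx),\qquad
\Lambda_{\{0,p\}}(x,x')=i\big[L(x+a_px')-L(x)-L(a_px')\big].
\end{equation}

$1^\circ$. If $I=0$, then $R=0$. By \eqref{key}, Condition (iii) and continuity,
$\Lambda_{\{0,p\}}=0$. So $L$ is linear. Now \eqref{key} for $J=\{0\}$ shows that
$\hat D(x)$ is a multiple of $x\varphi(x)$. Since $Q$ has mean zero,
$\hat D'(0)=0$. Hence $D=0$, and $Q$ is symmetric.

For $2^\circ$ and $3^\circ$, note that $h(\e_0)$ is an odd element of $H$ and
satisfies the second relation in \eqref{riesz}. So $I$ is the squared norm of its
projection on $B$. Let $V$ be the orthogonal complement of $B$ among the odd
elements of $H$. Then $I_0-I$ is the squared norm of the projection of $h(\e_0)$
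on $V$. Lemma \ref{str} with $D=0$ applies to each $S\in V$. After a change of
the sign of $L$ it gives
\begin{equation}\label{V}
\hat S_J=\Lambda_J\varphi_J\quad\text{for all }J.
\end{equation}

$2^\circ$. Let $S\in V$ and $J=\{0,p\}$. The functions $\hat S_J$ and $\varphi$
are entire. Differentiate \eqref{V} in $x'$ at $x'=0$ and use \eqref{cauchy}.
For the even function $F=L'-L'(0)$ this gives
\begin{equation}\label{F}
F(x)\varphi(x)=\E\,g(\e_0)e^{ix\e_0},\qquad
g(\e_0)=a_p^{-1}\E(S_J\e_p\mid\e_0)\in L^2 .
\end{equation}
So $F$ extends to a meromorphic function on $\mathbb C$. Differentiation in $x$
and analytic continuation give
$$
i\big[F(x+a_px')-F(x)\big]
=\frac{\partial}{\partial x}\,\frac{\hat S_J(x,x')}{\varphi(x)\varphi(x')} .
$$
Every complex number equals $x+a_px'$ with $\varphi(x)\varphi(x')\ne0$. Hence $F$
has no poles.

We use four classical facts, see \cite{L}. An entire quotient of entire functions
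of exponential type is of exponential type. An entire function of exponential
type that is bounded on $\R$ has completely regular growth. The indicator of a
product is the sum of the indicators if one factor has completely regular growth.
An entire function of zero exponential type that is bounded on a line is
constant.

The indicator of $\varphi$ is $c|\sin\vartheta|$, and that of the right side of
\eqref{F} is not larger. So $F$ has zero exponential type. For real $y$ we have
$\E e^{2|y|(\e_0-c)}\le\E e^{|y|(\e_0-c)}$. Hence, by \eqref{F} and the symmetry
of $P$,
$$
|F(iy)|\le\frac{\|g\|}{\big(\E e^{|y|(\e_0-c)}\big)^{1/2}}
\le\frac{e^{1/2}\|g\|}{P([c-1/|y|,c])^{1/2}}=o(y^2),\qquad |y|\to\infty .
$$
The function $F(z)/z^2$ is entire, has zero type, and tends to zero along the
imaginary axis. So $F=0$ and $L$ is linear.

By \eqref{V}, $S$ is now a function of $\e_0$ alone, and the measure $SP$ is a
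multiple of the distributional derivative of $P$. If $S\ne0$, this means that $P$
has an absolutely continuous density $f$ and that $S$ is a multiple of
$f'/f\in L^2(P)$. Conversely, such a function $f'/f$ lies in $V$. Indeed, its
inner product with $(\sin\langle w,u\rangle)^\natural$ equals
$-\varphi_\Z(s)\sum s_t$, and $\sum s_t=\sum\psi_j\sum w_t=0$ for balanced $w$.
This proves $2^\circ$.

$3^\circ$. We may take $\sigma=1$. Conditional expectations given coordinates,
and shifts, preserve each Wiener chaos. So the operation $\natural$ preserves it
too. For real $x$, the component of $e_{xs}$ in the $k$-th chaos is
$$
e^{-x^2|s|^2/2}\,\frac{(ix|s|)^k}{k!}\,
\mathrm{He}_k\big(\langle s,\e\rangle/|s|\big),
$$
where $|s|$ is the Euclidean norm. Multiples of a balanced filter are balanced.
Comparing powers of $x$, we see that the chaos components of any $S\in V$ lie in
$V$.

Let $S\in V$ belong to the $k$-th chaos, $k$ odd. The same formula shows that
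$U_1/\varphi^u$, and hence $L$, is a multiple of $x^k$. By \eqref{V}, $L$
determines $S$. So this part of $V$ has dimension at most one. Put
$N_k=|a|^k\mathrm{He}_k(\sum_ja_j\e_j/|a|)$. Then
$\E[\tau^tN_k\cdot e_s]=(iw_t)^k\varphi_\Z(s)$, and $\sum_tw_t^k=0$ for balanced
$w$. So $N_k^\natural$ is a nonzero element of $V$. Finally,
$$
\E(N_k^\natural)^2=k!\sum_t\Big(\sum_ja_ja_{j+t}\Big)^k,\qquad
\E\,h(\e_0)N_k^\natural=\sqrt{k!}\;h_k\sum_ja_j^k .
$$
Summing the squared projections over odd $k$, and using $h_1=0$, proves
$3^\circ$.
\end{proof}

\begin{remark}
Part $2^\circ$ gives $I=I_0$ for uniform, triangular and finitely supported $P$,
however small $\bm\beta\ne0$ may be. For these laws and $D=hP$, $h\in L^2(P)$,
the test $T_n^*$ is asymptotically as powerful as the best test based on the
innovations themselves. When the Fisher information is finite, the loss in
$2^\circ$ is just the loss from an unknown centre of symmetry. It is caused by
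small constant errors.
\end{remark}

\begin{remark}
The normal law behaves differently. By $3^\circ$, $I\to0$ as $\bm\beta\to0$. For
$p=1$ the share of $h_3^2$ that is retained equals
$$
\frac{3\beta^2(1+\beta^2)}{(1+\beta^2)^3-2\beta^3},
$$
which is about $0.55$ for $\beta=0.5$ and $0.98$ for $\beta=0.9$. If
$\bm\beta=0$, then $s=w$, so $\mu$ vanishes on balanced filters and $I=0$ for all
$P$ and $Q$. Thus Condition (ii) cannot be dropped from $1^\circ$.
\end{remark}

\end{document}
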